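# A Search-Free Derivatives Estimator without a Special Regressor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We propose an estimator of the model $E\{y\mid x,z\}=z'\alpha_0+F(x'\beta_0)$ that is computed by linear least squares alone. The regressors may be functionally dependent in an unknown way, and no special regressor is needed. We assume bounded regressors and conditional variance, a Hölder continuous $F'$, an index that is not too concentrated, and rank conditions on a smooth piece of the support. The estimator is then $\sqrt N$ consistent and asymptotically normal, and its covariance matrix can be estimated consistently. It is efficient if the conditional variance lies within bounds chosen by the user. For linearly independent regressors made of levels, squares and interactions, the rank condition for $\beta_0$ holds for every nonlinear $F$, provided the Hessian of the index has rank at least two.

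## 1. INTRODUCTION

Powell, Stock and Stoker (1989) and Härdle and Stoker (1989) estimated index coefficients by averaging derivatives of a nonparametric regression. Their estimators avoid numerical search, but they rule out functionally dependent regressors such as squares and interactions. Ai (2001) admitted such regressors in the semilinear model

$$E\{y\mid x,z\}=m(x,z)=z'\alpha_0+F(x'\beta_0),\tag{1.1}$$

where $F$ is unknown, $x\in\mathbb R^d$ with $d\ge2$, $z\in\mathbb R^p$, and the first element of $\beta_0$ is one. His Theorem 1 asserts $\sqrt N$ normality of a closed-form estimator under three restrictions:

- The regressors are known functions of $k$ observed, continuously distributed deep regressors $w$.
- One of these, $w_1$, is *special*: it equals $x_1$ and enters no other element of $x$ or $z$.
- The regression function and the density of $w$ have more than $k+3$ derivatives.

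The estimator is also not designed to be efficient. The objective of this paper is to remove the three restrictions and attain the efficiency bound, while still using only linear regressions.

The special regressor is the main obstacle. Consider a selection model in which both equations contain $w_1$ and $w_2$, and the selection equation also contains their product:

$$x=(w_1,w_2,w_1w_2)',\qquad z=(w_1,w_2)'.\tag{1.2}$$

Every element of $x$ is a function of $z$. Ai's method reads $F'$ from $\partial m/\partial w_1$. Here that derivative is $\alpha_{01}+F'(x'\beta_0)(1+\beta_{03}w_2)$, and no derivative isolates $F'$. Our estimator covers (1.2) for every nonlinear $F$ with a Hölder derivative, provided $\beta_{03}\ne0$ and the regularity conditions of Corollary 1 hold. If $F$ is linear, $\beta_0$ is not identified in this example.

Other work on (1.1) takes different routes. Ichimura and Lee (1991), Carroll et al. (1997), Xia and Härdle (2006), Wang et al. (2010) and Ma and Zhu (2013) solve nonconvex problems or nonlinear equations, under smoothness conditions on the distribution of the regressors. The last of these attains efficiency under heteroskedasticity. Ahn et al. (2018) and Khan, Tamer and Yao (2026) avoid a search by using an invertible or monotone link.

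Identification without the usual exclusions has also been studied. Lin and Kulasekera (2007) treat (1.1) with $z=x$ continuously distributed. Escanciano, Jacho-Chávez and Lewbel (2016) and Kim and Lee (2026) treat two-step models with an observed first stage. We know of no earlier estimator of (1.1) that allows functional dependence and needs neither a search, nor a special regressor, nor a monotone link.

We eliminate $F'$ by taking $2\times2$ determinants of derivatives, and we treat the products $\alpha_i\beta_j$ as free unknowns. Linearization of this kind is a familiar device; see, for example, Kipnis and Shamir (1999). Our contribution is to show when it loses no information about $\beta_0$, and to show that the resulting equation can be estimated when the form of the dependence is unknown.

The other ingredients are adapted from earlier work. They are local regression on an unknown manifold (Bickel and Li, 2007; Aswani, Bickel and Tomlin, 2011), partialling out (Robinson, 1988), sample splitting (Schick, 1986), and iteration with a shrinking bandwidth (Hristache, Juditsky and Spokoiny, 2001).

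## 2. ESTIMATOR

Write $v=(x',z')'\in\mathbb R^D$, $t=x'\beta_0$, $u=y-m(v)$ and $\sigma^2(v)=E\{u^2\mid v\}$. A subscript "$-$" deletes the first element of a vector. The parameter of interest is $\theta_0=(\alpha_0',\beta_{0-}')'$.

Suppose that part of the support of $v$ is traced out by a smooth map $w\mapsto\psi(w)=(x(w)',z(w)')'$. For two functions of $w$, define the antisymmetric matrix

$$[f_1,f_2]=\nabla f_1\,(\nabla f_2)'-\nabla f_2\,(\nabla f_1)'.$$

It vanishes exactly where the two gradients are parallel. By (1.1), the gradient of $m-z'\alpha_0$ is $F'(t)\nabla t$. Hence $b=\beta_0$ and $\Gamma=\alpha_0\beta_0'$ solve

$$[m,x'b]=\sum_{i=1}^p\sum_{j=1}^d\Gamma_{ij}\,[z_i,x_j].\tag{2.1}$$

This equation is linear in $(b,\Gamma)$ and does not involve $F$.

**ASSUMPTION 0.** *(i) There are a finite union $W$ of disjoint closed cubes in some $\mathbb R^k$, a map $\psi:W\to\mathbb R^D$ with Hölder continuous derivative, and $c_0>0$ such that*
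$$P(v\in A)\ge c_0\operatorname{vol}\{w\in W:\psi(w)\in A\}\quad\text{for all Borel }A.$$
*(ii) If $(b,\Gamma)$ solves (2.1) on $W$, then $b$ is a multiple of $\beta_0$.*

*(iii) There is no $a\ne0$ such that $z'a$ is almost surely a function of $t$.*

The estimator uses none of $k$, $W$, $\psi$ or $w$. Part (i) is only a lower bound, so the rest of the distribution may be singular or rough. Part (ii) identifies $\beta_0$, since any other representation (1.1) with a differentiable link also solves (2.1). It does not ask that $\Gamma$ be identified. Part (iii) is necessary for the information matrix to be nonsingular.

Since $[m,x'b]=[z'\alpha_0,x'b]+F'(t)[t,x'b]$, part (ii) is equivalent to

$$b_1=0\ \text{ and }\ F'(t)[t,x'b]\in\operatorname{span}\{[z_i,x_j]\}\ \text{ on }W\quad\Longrightarrow\quad b=0,\tag{2.2}$$

where the span is taken with constant coefficients.

To define the estimator from a sample of size $N$, set

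$$\lambda=\log N,\quad n=\lfloor N/\lambda^2\rfloor,\quad h=n^{-1/(D+4)},\quad g=e^{-\sqrt\lambda},\quad r_l=2^{1-l}g .$$

Let $L$ be the largest $l\ge1$ with $r_l\ge\lambda^3N^{-1/2}$, or $L=1$ if there is none. Then $L\le\lambda$ for large $N$. Split the sample into blocks $\mathcal A,\mathcal B,\mathcal C_1,\dots,\mathcal C_L$. All blocks but the last have $n$ observations, so the last has $N(1-o(1))$. An *$r$-interval* is a set $[jr,(j+1)r)$ with $j$ an integer. Singular regressions are solved with the Moore–Penrose inverse.

**Step 1 (block $\mathcal A$).** Partition $\mathbb R^D$ into a grid of half-open cubes $K$ of side $h$. In a cube with $n_K$ observations, let $\dot v_i=(\dot x_i',\dot z_i')'$ be the deviation of $v_i/h$ from its cube mean. Let $\dot y_i$ be the fitted value from regressing $y_i/h$ on $\dot v_i$ within the cube. For two observations in the same cube, the analogue of (2.1) has residual

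$$\epsilon_{ij}(b,\Gamma)=\dot y_i\,\dot x_j'b-\dot y_j\,\dot x_i'b-\dot z_i'\Gamma\dot x_j+\dot z_j'\Gamma\dot x_i .$$

Define $(\tilde\beta,\tilde\Gamma)$ by the pooled ridge regression

$$\min_{b,\Gamma:\ b_1=1}\ Q(b,\Gamma)+g^6(|b|^2+|\Gamma|^2),\qquad Q(b,\Gamma)=\sum_K\frac1{n\,n_K}\sum_{i,j\in K}\epsilon_{ij}(b,\Gamma)^2.\tag{2.3}$$

Also fix constants $0<c_-<c_+$. Let $1/\tilde\omega(v)$ be the point of $[c_-,c_+]$ nearest to the sample variance of $y$ in the cube containing $v$. The variance of an empty cube is taken to be zero.

**Step 2 (block $\mathcal B$).** Obtain $\tilde\alpha$ by regressing $y$ on $z$ and on dummies for the $g^2$-intervals of $x'\tilde\beta$. Then, within each $g$-interval of $x'\tilde\beta$, regress $y-z'\tilde\alpha$ on a constant and $x'\tilde\beta$. Let $\tilde s(v)$ be the slope in the interval containing $x'\tilde\beta$, truncated to $[-\lambda,\lambda]$, and zero if that interval is empty. It estimates $F'(t)$.

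**Step 3 (blocks $\mathcal C_1,\dots,\mathcal C_L$).** Start from $\beta^0=\tilde\beta$. On block $\mathcal C_l$, put $\bar t_i=x_i'\beta^{l-1}$, and let $\bar c_i$ be the midpoint of the $r_l$-interval containing $\bar t_i$. With weights $\tilde\omega_i=\tilde\omega(v_i)$, regress

$$y_i-\tilde s(v_i)(\bar t_i-\bar c_i)\quad\text{on}\quad\tilde S_i=(z_i',\ \tilde s(v_i)x_{i-}')'\ \text{ and the interval dummies}.\tag{2.4}$$

The coefficient on $z$ is $\alpha^l$, and the coefficient on $\tilde sx_-$ is $\beta^l_--\beta_-^{l-1}$. Write $\theta^l=(\alpha^{l\prime},\beta_-^{l\prime})'$. The proposed estimator is $\hat\theta=\theta^L$.

## 3. ASYMPTOTIC RESULTS

Consider regression (2.4) on a block of size $M$. Its dependent variable equals

$$z_i'\alpha_0+\tilde s(v_i)x_{i-}'(\beta_{0-}-\beta_-^{l-1})+F(\bar c_i)+u_i+e_i,\qquad e_i=F(t_i)-F(\bar c_i)-\tilde s(v_i)(t_i-\bar c_i).$$

Let $\hat S_i$ be the deviation of $\tilde S_i$ from its weighted interval mean, and let $\hat H=M^{-1}\sum\tilde\omega_i\hat S_i\hat S_i'$. The dummies absorb $F(\bar c_i)$. Thus, when $\hat H$ is nonsingular,

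$$\theta^l-\theta_0=\hat H^{-1}M^{-1}\sum_i\tilde\omega_i\hat S_i(u_i+e_i).\tag{3.1}$$

We show that the error in $\theta^l$ is always small relative to the next interval width. For this reason, no smoothness of the distribution of the regressors is needed.

Let $1/\omega(v)$ be the point of $[c_-,c_+]$ nearest to $\sigma^2(v)$, and define

$$S=(z',F'(t)x_-')',\qquad \zeta=S-\frac{E\{\omega S\mid t\}}{E\{\omega\mid t\}},$$

$$H=E\{\omega\zeta\zeta'\},\qquad V=E\{\omega^2\sigma^2\zeta\zeta'\},\qquad\Omega=H^{-1}VH^{-1}.$$

With $\hat u_i$ the residuals of the last regression, we estimate $\Omega$ on the last block by

$$\hat\Omega=\hat H^{-1}\hat V\hat H^{-1},\qquad\hat V=M^{-1}\sum_i\tilde\omega_i^2\hat S_i\hat S_i'\hat u_i^2 .$$

We need the following conditions.

**ASSUMPTION 1.** *The observations are i.i.d., and $v$ and $\sigma^2(v)$ are bounded.*

**ASSUMPTION 2.** *$F'$ is bounded and Hölder continuous of some order $\gamma\in(0,1]$.*

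**ASSUMPTION 3.** *For some $\kappa\in(0,1]$ and $C<\infty$, $P(t\in A)\le C\operatorname{vol}(A)^\kappa$ for all Borel $A$.*

Assumption 3 holds if $t$ has a bounded density, or a density in $L^q$ for some $q>1$. Neither $\gamma$ nor $\kappa$ needs to be known.

**Theorem 1.** *Under Assumptions 0–3, $H$ is nonsingular,*

$$\sqrt N(\hat\theta-\theta_0)=H^{-1}N^{-1/2}\sum_{i=1}^N\omega(v_i)\zeta_iu_i+o_p(1)\ \xrightarrow{d}\ N(0,\Omega),$$

*and $\hat\Omega=\Omega+o_p(1)$. If $c_-\le\sigma^2(v)\le c_+$ almost surely, then $\Omega=(E\{\sigma^{-2}\zeta\zeta'\})^{-1}$.*

The last matrix is the semiparametric efficiency bound for (1.1); see Chamberlain (1992).

We next give primitive conditions for Assumption 0(ii). By (2.2), a necessary condition is that no second index be functionally dependent on $t$:

$$b_1=0\ \text{ and }\ [t,x'b]=0\ \text{ on }W\quad\Longrightarrow\quad b=0.\tag{3.2}$$

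This condition does not involve $F$. In parts (b)–(d) below, $W$ and $\psi$ are as in Assumption 0(i), and $F$ is continuously differentiable.

**Theorem 2.**

*(a) (Ai's setting.) Let $v=\psi(w)$, where $w$ has compact support and a bounded density. Let $\psi$ and $F$ be twice continuously differentiable. Let $x_1=w_1$, with no other regressor depending on $w_1$, and put $X_j=(\partial_jz',F'(t)\partial_jx_-')'$. Suppose that $E\{1(w\in W_1)\sum_{j\ge2}X_jX_j'\}$ is nonsingular, where the density is continuous and positive on a neighbourhood of $W_1$. Then Assumptions 0, 2 and 3 hold.*

*(b) (Polynomial regressors.) Let $W$ be a cube. Let $x(w)$ and $z(w)$ be polynomials of degrees at most $\mu\ge1$ and $\nu\ge1$, with $1,x_1,\dots,x_d$ linearly independent. Suppose that the homogeneous part of degree $\mu$ of $t(w)$ is nonzero and has no repeated factor. Then Assumption 0(ii) holds unless $F$ is, on $t(W)$, a polynomial of degree at most $\lceil\nu/\mu\rceil$.*

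*The exception is sharp. If $v$ is supported on $\psi(W)$, $z$ contains all monomials of degrees $1$ to $\nu$, and $x_2$ is affine, then $\beta_0$ is not identified for any excepted link.*

*(c) (Transcendental links.) Let $\psi$ be polynomial on each cube of $W$, and let (3.2) hold. Then Assumption 0(ii) holds if $F'$ is not algebraic on any interval. This is the case for the normal and logistic distribution functions and for the inverse Mills ratio.*

*(d) (General regressors.) Let (3.2) hold and put $J=d(p+1)$. For every $F$, Assumption 0(ii) holds for the link $F(s)+\sum_{j=1}^Ja_js^j$ for almost every $a\in\mathbb R^J$.*

By part (a), the conditions of Theorem 1 are met in the setting of Ai's theorem. Part (b) shows that, in the saturated designs it describes, the linear equation (2.1) determines $\beta_0$ *exactly when $\beta_0$ is identified*. It also gives the following result.

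**Corollary 1.** *Let $w$ have bounded support and a bounded density that is bounded away from zero on a cube $W$. Let $x$ and $z$ be polynomials in $w$ of degree at most $\mu$. Suppose that each of the collections $(1,x)$ and $(1,t,z)$ is linearly independent, and that the part of $t$ of degree $\mu$ is nonzero and has no repeated factor. Under Assumptions 1 and 2, the conclusions of Theorem 1 hold whenever $F$ is not affine on $t(W)$.*

For $\mu=2$, the condition on factors says that the Hessian of $t$ has rank at least two. In example (1.2), all the algebraic conditions reduce to $\beta_{03}\ne0$.

Outside the saturated designs, Assumption 0(ii) can be stronger than identification. Some gap of this kind is unavoidable, even when the population is known. Call a model *piecewise affine* if $v=\psi(w)$, $w$ is uniform on a finite union $W$ of unit squares, $\psi$ and $m$ are affine with integer coefficients on each square, and $u$ is standard normal and independent of $w$. Regard these coefficients and the dimensions as the input of an algorithm.

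**Theorem 3.** *In piecewise affine models satisfying Assumptions 0 and 2, $\beta_0$ can be computed in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, this is impossible if Assumption 0(ii) is replaced by (3.2), identification of $\theta_0$ and nonsingularity of $H$, with Assumptions 1–3 maintained.*

Two limitations should be noted. First, dummies may appear in $z$, and interactions of dummies with continuous variables may appear in $x$, but a pure dummy in $x$ violates Assumption 0(ii). Horowitz and Härdle (1996) treat such dummies under a monotonicity condition. Second, Theorem 1 is a limit result for fixed dimensions, and our tuning constants were chosen for the proof rather than for small samples.

## APPENDIX

Throughout, $C$ and $c$ are positive constants that do not depend on $N$, and $N$ is large. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|a\|_M^2=M^{-1}\sum_i|a_i|^2$. We take $\gamma$ small enough to serve for $\psi$ as well. For all $a,b>0$ we have $g^a\lambda^b\to0$ and $N^{-a}g^{-b}\to0$. Expectations of estimated functions are taken over a new draw of $v$, with the estimates held fixed. Lemmas 2–5 maintain Assumptions 0–3.

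**Lemma 1.** *Let Assumptions 0(i) and 2 hold. If $z'a+F'(t)x'b$ is almost surely a function of $t$, then $F'(t)[t,x'b]=[z'a,t]$ on $W$. Under all of Assumption 0, with $v$ bounded, $H$ and $E\{\operatorname{Var}(z\mid t)\}$ are nonsingular.*

*Proof.* By Assumption 0(i), the relation holds for almost every $w\in W$. Near an interior point with $\nabla t\ne0$, use $t$ as the first of $k$ continuously differentiable coordinates. By Fubini's theorem and continuity, $z'a+F'(t)x'b$ does not depend on the other coordinates. Differentiating in them shows that $\nabla(z'a)+F'(t)\nabla(x'b)$ is parallel to $\nabla t$. This is the stated identity. It is trivial where $\nabla t=0$, and it extends to the boundary by continuity.

If $(a',b_-')'$ is a null vector of $H$, the hypothesis holds with $b_1=0$. Then $b=0$ by (2.2), and $a=0$ by Assumption 0(iii). The last claim restates Assumption 0(iii). ∎

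**Lemma 2.** $|\tilde\beta-\beta_0|=O_p(g^3)$.

*Proof.* Put $\tau=|b|+|\Gamma|$. The $O_p$ factors below do not depend on $(b,\Gamma)$. At most $Ch^{-D}$ cubes meet the support, and $h^{-D}/n=h^4$.

Let $\xi(v)=(F'(x'\beta_0)\beta_0',\alpha_0')'$. For $\xi\in\mathbb R^D$, define the antisymmetric matrix $\Lambda(\xi)$ by

$$v'\Lambda(\xi)v^*=(\xi'v)(b'x^*)-(\xi'v^*)(b'x)-z'\Gamma x^*+z^{*\prime}\Gamma x .$$

Let $\xi_K$ be $\xi(v)$ at the centre of $K$, and let $\Lambda_K=\Lambda(\xi_K)$. Then $|\Lambda_K|\le C\tau$, and $\Lambda_K=0$ at $(b,\Gamma)=(\beta_0,\alpha_0\beta_0')$.

*(i) Removing the noise.* Within $K$,
$$y_i/h=\text{constant}+\xi_K'\dot v_i+O(h^\gamma)+u_i/h.$$
Hence $\dot y_i=\xi_K'\dot v_i+\pi_i$, where $\pi$ is the projection of the last two terms on a space of dimension at most $D$ per cube. It follows that
$$E\|\pi\|_n^2\le Ch^{2\gamma}+Ch^{-D-2}/n\le Ch^{2\gamma}.$$

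Let $Q_0$ be $Q$ with $\xi_K'\dot v_i$ in place of $\dot y_i$. The weights in (2.3) form a probability distribution on pairs with uniform marginals, and $|\dot v_i|\le\sqrt D$. The triangle inequality gives

$$|Q^{1/2}-Q_0^{1/2}|\le O_p(h^\gamma)\,\tau,\qquad\text{and in particular}\qquad Q(\beta_0,\alpha_0\beta_0')=O_p(h^{2\gamma}).\tag{A.1}$$

*(ii) Passing to the population.* Let $p_K=P(v\in K)$ and $\Sigma_K=\operatorname{Var}(v/h\mid v\in K)$, with sample versions $\hat p_K$ and $\hat\Sigma_K$. Then
$$Q_0=\sum_K\hat p_K\operatorname{tr}(\hat\Sigma_K\Lambda_K\hat\Sigma_K\Lambda_K').$$
Let $Q_1$ be the same expression without hats.

Measure $v/h$ from the centre of $K$. Let $G_K$ collect its first and second moments multiplied by $1(v\in K)$, so that $|G_K|\le Cp_K$. The summand of $Q_1$ is $p_K\Psi_K(G_K/p_K)$, where $\Psi_K$ is a polynomial with coefficients bounded by $C\tau^2$. It therefore differs from its sample version by at most $C\tau^2(|\hat p_K-p_K|+|\hat G_K-G_K|)$. The term in parentheses has mean at most $C(p_K/n)^{1/2}$. By the Cauchy–Schwarz inequality,

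$$|Q_0-Q_1|\le O_p(h^2)\,\tau^2.\tag{A.2}$$

*(iii) A lower bound for $Q_1$.* For positive semidefinite $A$, let $\Phi_K(A)$ be the sum of the singular values of $A^{1/2}\Lambda_KA^{1/2}$. This function is nonnegative and homogeneous of degree one.

It is also superadditive, and hence monotone. To see this, put $B=(A_1^{1/2},A_2^{1/2})$, so that $BB'=A_1+A_2$. Then $\Phi_K(A_1+A_2)$ is the nuclear norm of $B'\Lambda_KB$. That norm is at least the sum of the nuclear norms of the two diagonal blocks, which is $\Phi_K(A_1)+\Phi_K(A_2)$.

By Jensen's inequality and a comparison of norms,

$$Q_1^{1/2}\ge\sum_Kp_K|\Sigma_K^{1/2}\Lambda_K\Sigma_K^{1/2}|\ge D^{-1/2}\sum_K\Phi_K(p_K\Sigma_K).\tag{A.3}$$

Cut $W$ into cubes $U$ with sides between $\varepsilon h/2$ and $\varepsilon h$. Here $\varepsilon$ is fixed and so small that each $\psi(U)$ has diameter less than $h$. Then $\psi(U)$ meets at most $2^D$ grid cubes. For one of them, say $K(U)$, the set $U^*=U\cap\psi^{-1}(K(U))$ has volume at least $2^{-D}\operatorname{vol}(U)$.

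Let $A_U=\operatorname{Var}(\psi(w)/h)$ for $w$ uniform on $U^*$. For every vector $a$, Assumption 0(i) gives

$$p_K\,a'\Sigma_Ka=\min_sE\{1(v\in K)(a'v/h-s)^2\}\ge c_0\sum_{U:K(U)=K}\operatorname{vol}(U^*)\,a'A_Ua .$$

Combining this with (A.3) and the properties of $\Phi_K$,

$$Q_1^{1/2}\ge c\sum_U\operatorname{vol}(U)\,|A_U^{1/2}\Lambda_{K(U)}A_U^{1/2}|.\tag{A.4}$$

Let $w$ and $w^*$ be independent and uniform on $U^*$. The last norm in (A.4) is the $L^2$ norm of

$$h^{-2}\{\psi(w)-E\psi(w)\}'\Lambda_{K(U)}\{\psi(w^*)-E\psi(w^*)\}.$$

Fix any $w^\circ\in U$, with Jacobian $\dot\psi=\partial\psi(w^\circ)/\partial w'$. Replace $\psi(w)-E\psi(w)$ by $\dot\psi(w-Ew)$, do the same for $w^*$, and replace $\Lambda_{K(U)}$ by $\Lambda^\circ=\Lambda(\xi(\psi(w^\circ)))$. This changes the norm by at most $Ch^\gamma\tau$.

The vector $w/h$ lies in a cube of side at most $\varepsilon$ and has a density bounded by a constant. Hence $\operatorname{Var}(w/h)\ge cI_k$, and the norm is at least $c|\dot\psi'\Lambda^\circ\dot\psi|-Ch^\gamma\tau$. The matrix $\dot\psi'\Lambda^\circ\dot\psi$ is the difference between the two sides of (2.1) at $w^\circ$. Averaging over $w^\circ\in U$ and summing over $U$,

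$$Q_1^{1/2}\ge c\int_W\Big|[m,x'b]-\sum_{i,j}\Gamma_{ij}[z_i,x_j]\Big|\,dw-Ch^\gamma\tau.\tag{A.5}$$

*(iv) Conclusion.* The integral in (A.5) is a seminorm in $(b,\Gamma)$. By Assumption 0(ii), the linear map $(b,\Gamma)\mapsto b-b_1\beta_0$ vanishes on its kernel. In finite dimensions, the integral is therefore at least $c|b-b_1\beta_0|$. By (A.1), (A.2) and (A.5), for all $(b,\Gamma)$ with $b_1=1$,

$$|b-\beta_0|\le CQ(b,\Gamma)^{1/2}+O_p(h^\gamma)\,\tau .$$

The objective in (2.3) is $O_p(g^6)$ at $(\beta_0,\alpha_0\beta_0')$. Hence $Q(\tilde\beta,\tilde\Gamma)=O_p(g^6)$ and $|\tilde\beta|+|\tilde\Gamma|=O_p(1)$. The result follows because $h^\gamma=o(g^3)$. ∎

**Lemma 3.** $E|\tilde\omega-\omega|\to0$ *in probability.*

*Proof.* For an integrable variable $Y$, let $\hat Y(v)$ be its sample mean in the cube containing $v$, and zero if that cube is empty.

If $Y$ is bounded, the expected $L^1$ distance from $\hat Y$ to the population cube mean is at most $C\sum_K(p_K/n)^{1/2}\le Ch^2$. The population cube mean converges to $E\{Y\mid v\}$ in $L^1$, because continuous functions are dense.

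For general $Y$, the expected $L^1$ norm of $\hat Y$ is at most $E|Y|$. Truncation therefore extends the convergence to every integrable $Y$. Apply this to $y$ and $y^2$. The weight is a bounded continuous function of the two means, so the claim follows. ∎

**Lemma 4.** *Fix a bounded function $T(v)$, a weight function $\omega^\circ$ with values in a compact interval $I_0\subset(0,\infty)$, and a sequence $\delta_N\to0$. Put*
$$\eta(t)=E\{\omega^\circ T\mid t\}/E\{\omega^\circ\mid t\},\qquad\zeta_T=T-\eta(t).$$
*Consider any nonrandom $r$, $\bar\beta$, $I_0$-valued weight function $\bar\omega$ and sample size $M$ such that*

$$N^{-1/2}\le r\le g,\qquad|\bar\beta-\beta_0|\le r/\lambda,\qquad E|\bar\omega-\omega^\circ|\le\delta_N,\qquad M\ge n.$$

*Let $\mathcal R$ subtract $\bar\omega$-weighted sample means within the $r$-intervals of $x'\bar\beta$. There is a sequence $\delta_N^*\to0$, common to all such choices, such that with probability at least $1-\lambda^{-2}$,*

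$$\|\mathcal RT-\zeta_T\|_M+\Big|M^{-1}\sum_i\bar\omega_i(\mathcal RT)_i(\mathcal RT)_i'-E\{\omega^\circ\zeta_T\zeta_T'\}\Big|\le\delta_N^*.$$

*Proof.* Work with one coordinate of $T$ at a time. Let $\Pi$ take $\bar\omega$-weighted population means within the intervals. It is an orthogonal projection in the $\bar\omega$-weighted $L^2$ space, and it does not increase the supremum norm. We first show that the bounded function

$$f=\eta-\Pi T=(\eta-\Pi\eta)-\Pi\zeta_T$$

tends to zero in $L^2$, uniformly in the stated choices.

Two points in the same interval have values of $t$ at most $2g$ apart. So $\eta-\Pi\eta\to0$ uniformly if $\eta$ is uniformly continuous. The general case follows in $L^2$ by approximation.

Next let $I(s)$ be the $r$-interval containing $s$, and write $\Pi\zeta_T=\phi(I(x'\bar\beta))$ with $\phi$ bounded. If $I(x'\bar\beta)\ne I(t)$, then $t$ is within $Cr/\lambda$ of one of at most $C/r$ endpoints. By Assumption 3, this has probability at most $C\lambda^{-\kappa}$. Since $E\{\omega^\circ\zeta_T\phi(I(t))\}=0$,

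$$E\{\bar\omega(\Pi\zeta_T)^2\}=E\{\bar\omega\,\zeta_T\,\phi(I(x'\bar\beta))\}\le C\delta_N+C\lambda^{-\kappa}.$$

This proves the claim about $f$.

Now $\mathcal RT-\zeta_T=f+f^*$, where $f^*$ is the population interval mean of $T$ minus the sample interval mean. Condition on which interval contains each observation. In an interval with $M_j\ge1$ observations, $f^*$ has mean square at most $C/M_j$. Hence $E\|f^*\|_M^2\le C/(rM)\le C\lambda^2N^{-1/2}$.

Apply Markov's inequality to $\|f^*\|_M^2$. Apply Chebyshev's inequality to the sample means of the bounded functions $|f|^2$, $|\bar\omega-\omega^\circ|$ and $\omega^\circ\zeta_T\zeta_T'$. With threshold $N^{-1/8}$ in each case, the total failure probability is less than $\lambda^{-2}$. Both bounds follow. ∎

**Lemma 5.** *Let $\rho=\lambda^2g^{\kappa\gamma/4}$. With probability tending to one, $E\{\tilde s(v)-F'(t)\}^2\le\rho^2$.*

*Proof.* Condition on block $\mathcal A$. By Lemma 2 we may assume that $|\tilde\beta-\beta_0|\le g^2/\lambda$.

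In the regression defining $\tilde\alpha$, $F(t_i)$ is constant up to $O(g^2)$ within each interval. Apply Lemma 4 with $T=z$ and unit weights. By Lemma 1, the Gram matrix has a nonsingular limit. Hence $\tilde\alpha-\alpha_0=O_p(g^2+n^{-1/2})$, and we may assume that $|\tilde\alpha-\alpha_0|\le\lambda g^2$.

Write $\tilde t=x'\tilde\beta$. Call a $g$-interval *good* if $\tilde t$ falls in it with probability at least $g^2$ and has conditional variance at least $2g^{2+\gamma}$ there. There are at most $C/g$ intervals. Those that fail the first requirement have total probability at most $Cg$.

Take an interval that fails the second requirement. By Chebyshev's inequality, at least half of its probability has $t$ within $3g^{1+\gamma/2}$ of a single point. The union of these neighbourhoods has length at most $Cg^{\gamma/2}$. By Assumption 3, all bad intervals together have probability at most $Cg^{\kappa\gamma/2}$.

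The sample moments of $\tilde t$ of orders 0, 1 and 2, restricted to an interval, have errors whose variances sum over intervals to $O(1/n)$. So, with probability tending to one, every good interval has at least $ng^2/2$ observations and sample variance at least $g^{2+\gamma}$. In such an interval, with midpoint $\bar c$,

$$y_i-z_i'\tilde\alpha=F(\bar c)+F'(\bar c)(\tilde t_i-\bar c)+O(g^{1+\gamma}+\lambda g^2)+u_i .$$

The remainder changes the slope by at most $C\lambda g^{\gamma/2}$. Given the regressors, the contributions of the $u_i$ to the slopes have mean zero and variances summing to at most $C/(ng^{5+\gamma})$, which is $o(g^\gamma)$.

Thus, with probability tending to one, $|\tilde s-F'(t)|\le C\lambda g^{\gamma/2}$ on all good intervals. Elsewhere the error is at most $2\lambda$. The mean square error is at most $C\lambda^2g^{\kappa\gamma/2}\le\rho^2$. ∎

**Proof of Theorem 1.** Lemma 1 shows that $H$ is nonsingular. By Lemmas 2, 3 and 5, there is a sequence $\delta_N\to0$ such that, with probability tending to one,

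$$|\beta^0-\beta_0|\le r_1/\lambda,\qquad E|\tilde\omega-\omega|\le\delta_N,\qquad E\{\tilde s-F'(t)\}^2\le\rho^2 .$$

This event depends only on blocks $\mathcal A$ and $\mathcal B$, and we work on it.

Condition on the blocks before $\mathcal C_l$, and suppose that $|\beta^{l-1}-\beta_0|\le r_l/\lambda$. Then $|t_i-\bar c_i|\le r_l$, so

$$|e_i|\le Cr_l\{r_l^\gamma+|\tilde s(v_i)-F'(t_i)|\}.$$

By Markov's inequality, $\|\tilde s-F'(t)\|_M\le\lambda\rho$ with probability at least $1-\lambda^{-2}$. The operator $\mathcal R$ is a weighted projection, so $\|\mathcal R(\tilde S-S)\|_M\le C\|\tilde S-S\|_M$. Apply Lemma 4 with $T=S$ and $\omega^\circ=\omega$. On an event of probability at least $1-2\lambda^{-2}$, determined by the regressors in $\mathcal C_l$,

$$\|\hat S-\zeta\|_M=o(1),\qquad\hat H=H+o(1),\qquad\|e\|_M\le Cr_l\lambda\rho,\tag{A.6}$$

uniformly in $l$.

On this event, the $e$ term in (3.1) is at most $Cr_l\lambda\rho\le r_l/(4\lambda)$. Given the regressors, the $u$ term has mean square at most $C/n$. It therefore exceeds $r_l/(4\lambda)$ with probability at most $C\lambda^2/(nr_l^2)$. Outside these failures,

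$$|\beta^l-\beta_0|\le r_l/(2\lambda)=r_{l+1}/\lambda,$$

which continues the induction. The failure probabilities sum to at most
$$2L\lambda^{-2}+C\lambda^2/(nr_L^2)=O(1/\lambda).$$
Hence (A.6) holds for $l=L$ with probability tending to one.

On the last block, $M/N\to1$ and $r_L<2\lambda^3N^{-1/2}$. Thus $\sqrt N\|e\|_M=O_p(\lambda^4\rho)=o_p(1)$. Also $\|\tilde\omega\hat S-\omega\zeta\|_M=o_p(1)$, by (A.6) and Lemma 3. Given the regressors and the earlier blocks,

$$M^{-1/2}\sum_i(\tilde\omega_i\hat S_i-\omega_i\zeta_i)u_i$$

has mean zero and mean square at most $C\|\tilde\omega\hat S-\omega\zeta\|_M^2$. It is therefore $o_p(1)$. Now (3.1) gives the stated expansion with the sum taken over $\mathcal C_L$. The remaining $o(N)$ terms contribute $o_p(1)$, and the central limit theorem gives the normal limit.

For the covariance estimator, note that

$$\hat u-u=(\mathcal Ru-u)+\mathcal Re-\hat S'(\hat\theta-\theta_0).$$

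The first term consists of interval means of $u$, so its expected squared norm is at most $C/(r_LM)$. Hence $\|\hat u-u\|_M=O_p(N^{-1/4})$. Since $|\hat S_i|\le C\lambda$, we have $\|\tilde\omega\hat S(\hat u-u)\|_M=o_p(1)$. Conditioning as above gives $\|(\tilde\omega\hat S-\omega\zeta)u\|_M=o_p(1)$. The law of large numbers then yields $\hat V=V+o_p(1)$, and so $\hat\Omega=\Omega+o_p(1)$.

Finally, if $\sigma^2(v)\in[c_-,c_+]$, then $\omega=\sigma^{-2}$ and $V=H$. ∎

**Proof of Theorem 2.**

*(a)* The index $t=w_1+x_-'\beta_{0-}$ has a bounded density, which gives Assumption 3. Its range is bounded, so $F$ can be modified outside that range to satisfy Assumption 2.

By nonsingularity, there are finitely many points of $W_1$ at which the vectors $X_j$, $j\ge2$, together span $\mathbb R^{p+d-1}$. Let $W$ consist of small disjoint cubes around these points. Then Assumption 0(i) holds.

Suppose that $b_1=0$ and $F'(t)[t,x'b]=\sum\Gamma_{ij}[z_i,x_j]$. For $j\ge2$, the $(1,j)$ entry of this equation reads $X_j'(a',b_-')'=0$, where $a$ is the first column of $\Gamma$. Hence $b=0$, which is (2.2).

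If $z'a$ is a function of $t$, then $[z'a,t]=0$ by Lemma 1. Its $(1,j)$ entries give $X_j'(a',0')'=0$, so $a=0$.

*(b)* We compare leading forms, as is usual for Jacobians of polynomials (cf. Shestakov and Umirbaev, 2004). For a nonzero polynomial $f$, let $f_*$ be its homogeneous part of highest degree. For a rational function $R=f_1/f_2$, put $R_*=f_{1*}/f_{2*}$ and $\deg R=\deg f_1-\deg f_2$. If $f$ is homogeneous of degree $e$, Euler's identity gives

$$w'[t_*,f]=\mu\,t_*(\nabla f)'-e\,f(\nabla t_*)'.\tag{A.7}$$

*Claim. If $R$ is rational and $[t,R]=0$, then $R=G(t)+R_1$, where $G$ is a polynomial and either $R_1=0$ or $R_{1*}$ is a nonzero multiple of $t_*^{-i}$ with $i\ge1$.*

To prove this, let $R\ne0$ have degree $e$. Replacing $w$ by $sw$ and letting $s\to\infty$ gives $[t_*,R_*]=0$. By (A.7), $R_*^\mu/t_*^e$ is constant. Each irreducible factor of $t_*$ is simple, so $\mu$ divides $e$, and $R_*$ is a multiple of $t_*^{e/\mu}$. If $e\ge0$, subtract the same multiple of $t^{e/\mu}$ from $R$. This lowers the degree and preserves $[t,R]=0$. Repeating the step proves the claim.

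Now suppose that (2.2) fails for some $b\ne0$ with $b_1=0$, and put $q=x'b$. Subtracting a multiple of $t$ from $q$ does not change $[t,q]$. We may therefore assume that $q_*$ is not a constant multiple of $t_*$. By linear independence, $1\le\deg q\le\mu$.

Some entry of $[t_*,q_*]$ is not divisible by $t_*$. Otherwise, by (A.7), $t_*$ would divide $q_*\partial_jt_*$ for every $j$. Each irreducible factor of $t_*$, being simple, fails to divide some $\partial_jt_*$, and so would divide $q_*$. Then $t_*$ would divide $q_*$, which is impossible.

Let $\Delta$ be the corresponding entry of $[t,q]$. Then $t_*$ does not divide $\Delta_*$, and $\deg\Delta=\mu+\deg q-2\ge\mu-1$. By the failure of (2.2), $F'(t)\Delta=P$ on $W$ for a polynomial $P$ of degree at most $\mu+\nu-2$.

The rational function $R=P/\Delta$ is constant on the level sets of $t$ in an open set. Hence $[t,R]=0$, and the claim applies. The function $R_1\Delta=P-G(t)\Delta$ is a polynomial. If $R_1\ne0$, its leading form would be a nonzero multiple of $\Delta_*/t_*^i$, which is not a polynomial. So $R_1=0$ and $F'=G$ on $t(W)$. If $G\ne0$, comparing degrees gives $\mu\deg G\le\nu-1$. Thus $F$ has degree at most $1+\lfloor(\nu-1)/\mu\rfloor=\lceil\nu/\mu\rceil$.

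For sharpness, let $F$ be a polynomial of degree at most $j=\lceil\nu/\mu\rceil$. Then $F(t+\varepsilon x_2)-F(t)$ has degree at most $(j-1)\mu+1\le\nu$ in $w$. It therefore equals $z'a$ plus a constant. So $m$ also has a representation (1.1) with index $t+\varepsilon x_2$, for every $\varepsilon$.

*(c)* Suppose that (2.2) fails for some $b\ne0$. By (3.2), some entry $\Delta$ of $[t,x'b]$ is nonzero at an interior point of $W$. Near that point $\nabla t\ne0$, and $F'(t)=P/\Delta$ with $P$ and $\Delta$ polynomials.

On the line through this point in the direction $\nabla t$, the index $t$ is a nonconstant polynomial and $F'(t)$ is a rational function of one variable. Any two rational functions of one variable satisfy a nontrivial polynomial relation. So $F'$ is algebraic on an interval.

For the three links named, $F'$ is analytic on $\mathbb R$, is not identically zero, and decays faster than every power as $s\to+\infty$. A relation $\sum_jG_j(s)F'(s)^j=0$ on an interval, with polynomials $G_j$, extends to $\mathbb R$. After dividing by a power of $F'$, we may assume that $G_0\ne0$. The relation then forces $G_0(s)\to0$ as $s\to+\infty$, a contradiction.

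*(d)* Suppose that (2.2) fails for the perturbed link, with coefficients $(b_-,\Gamma)$ and $b\neq0$. By (3.2), some entry $\Delta$ of $[t,x'b]$ is nonzero on an open set, and $\nabla t\ne0$ there. Choose $J$ points of this set with rational coordinates and distinct values of $t$. At each point,

$$\sum_{j=1}^Jja_jt^{j-1}=P/\Delta-F'(t),$$

where $P$ is linear in $\Gamma$ and $\Delta$ is linear in $b_-$. This Vandermonde system expresses $a$ as a smooth function of $(b_-,\Gamma)$ on an open subset of $\mathbb R^{J-1}$. The image of such a function is a null set in $\mathbb R^J$. There are countably many choices of entry and points, so the set of exceptional $a$ is null. ∎

**Proof of Corollary 1.** Assumption 0(i) is immediate, and Assumption 0(ii) follows from Theorem 2(b) with $\nu=\mu$.

If $z'a$ is a function of $t$, then $[t,z'a]=0$ by Lemma 1. By the claim above, $z'a$ is a polynomial in $t$, necessarily of degree at most one. Linear independence gives $a=0$, which is Assumption 0(iii).

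It remains to check Assumption 3, which is clear for $\mu=1$. For $\mu\ge2$, change coordinates linearly so that $t$ has degree $\mu$ in $w_1$, with a constant leading coefficient. On each line in the direction $w_1$, the set where $|\partial_1t|\le\varepsilon$ has length at most $C\varepsilon^{1/(\mu-1)}$. The rest of the preimage of $A$ has length at most $\mu\operatorname{vol}(A)/\varepsilon$. Taking $\varepsilon=\operatorname{vol}(A)^{1-1/\mu}$ and integrating over the other coordinates gives Assumption 3 with $\kappa=1/\mu$. ∎

**Proof of Theorem 3.** In a piecewise affine model, (2.1) is one linear equation with integer coefficients per square. Under Assumption 0(ii), Gaussian elimination yields $\beta_0$.

Valiant and Vazirani (1986) showed that $\mathrm{NP}=\mathrm{RP}$ if a polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one. Write such a formula with NAND gates. A gate with inputs $a_1,a_2$ and output $a_3$ is equivalent to $a_1+a_2+2a_3-a_4=2$ in binary variables, with $a_4$ uniquely determined. Setting the final output to one gives an integer system $Aa=f$ with exactly one solution $a^\circ\in\{0,1\}^p$.

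Take $d=p+1$. On the $s$-th square, use coordinates $(w_1,w_2)\in[0,1]^2$ and set $x_1=3s+w_1$. Use the following squares, with all unlisted regressors equal to zero:

1. For each $j\le p$: $x_{j+1}=w_2$, $z_j=-w_2$ and $m=w_1$.
2. For each $j\le p$: $x_{j+1}=w_2$, $z_j=-(w_1+w_2)$ and $m=0$.
3. For each row $A_i$ of $A$: $z=-A_i'w_2$ and $m=-f_iw_2$.

In any representation (1.1), the gradients of $m-z'\alpha$ and $x'\beta$ are parallel on each square. The three types of square give, respectively,
$$\alpha_j=\beta_{j+1},\qquad\alpha_j(\beta_{j+1}-1)=0,\qquad A\alpha=f.$$
Hence $\alpha=\beta_-=a^\circ$.

Conversely, at these values $m-z'\alpha$ equals $t-3s$, $a_j^\circ(t-3s)$ and $0$ on the three types. On the $s$-th square, $t\in[3s,3s+2]$. These ranges are disjoint, so a single smooth $F$ with bounded derivatives fits all the squares. Thus the model holds, $\theta_0$ is identified, and Assumptions 0(i) and 1–3 hold. Squares of type 1 give (3.2).

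Suppose that $z'a+F'(t)x'b$ is a function of $t$, with $b_1=0$. Type 1 gives $a_j=b_{j+1}$. Type 2 gives $a_j=0$ if $a_j^\circ=0$, and $b_{j+1}=0$ if $a_j^\circ=1$. So $a=0$ and $b=0$. Hence $H$ is nonsingular and Assumption 0(iii) holds.

The model is built in polynomial time without knowledge of $a^\circ$, and computing $\beta_0$ reveals $a^\circ$. ∎
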